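# Learning Random Discounted Automata from Preferences: A Sharp Threshold at γ = 1/k²

Claude

*Autonomous unpublished manuscript*

## Abstract

We locate the discount factor at which preferences begin to determine a random discounted-sum automaton. The QUINTIC algorithm learns any $n$-state target with $W$ possible labels using at most $W^n n^{O(n)}$ equivalence queries. We consider targets with a fixed number $k\ge2$ of inputs, a fixed discount factor $\gamma$, and uniformly random transitions restricted to their recurrent states. Labels are drawn from a known alphabet of $W$ random numbers, with $W$ superpolynomial in $n$ and at most $2^{n^{1/4}}$. If $\gamma<1/k^2$, the bound has the optimal exponent: against an adversarial teacher giving weak feedback, every learner needs $W^{(1-o(1))n}$ equivalence queries, even if it knows all preferences. If $\gamma>1/k^2$, no equivalence query is needed: $W^{O(1)}$ non-adaptive preference queries and operations recover the target exactly with high probability. For uniformly random real labels, the same threshold decides whether the teacher must disclose $n$ numerical values or one to reach a small inverse-polynomial error.

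## 1 Introduction

A discounted-sum automaton describes an objective that depends on history. It values an input sequence by adding the labels of the visited states, with the $j$th label scaled by $\gamma^j$. Learning such an objective from preferences is attractive because a teacher can often rank two behaviors without being able to score either.

Hsiung *et al.* [2024] formulated this problem for deterministic quantitative automata (DQAs) and solved it with QUINTIC. They identify *ambiguity* as the main difficulty: many hypotheses can satisfy the same preferences. QUINTIC resolves ambiguity by search. Their Theorem 2 bounds the number of equivalence queries by

$$n^2\,W^n\left\{{kn\atop n}\right\}=W^n n^{O(n)},\tag{1}$$

where the braces denote a Stirling number of the second kind. This is the order of the cost of trying every automaton. It gives no credit to the preferences and does not depend on $\gamma$.

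We ask how far Equation 1 can be improved for typical targets. For random targets with large random output alphabets, the answer changes abruptly at $\gamma=1/k^2$.

| Equivalence queries needed | $\gamma<1/k^2$ | $\gamma>1/k^2$ |
|---|---|---|
| Exact learning, weak feedback, $n^{\omega(1)}\le W\le 2^{n^{1/4}}$ | $W^{(1\pm o(1))n}$ | $0$ |
| Uniform real labels, strong feedback, error $n^{-C}$ for a large constant $C$ | at least $n$ | at most $1$ |

One might expect the threshold at $1/k$, since below $1/k$ the values of infinite sequences form a set of measure zero. However, a preference query tests a *difference* of values. There are $k^{2t}$ pairs of sequences of length $t$, and continuing a pair changes its difference by $O(\gamma^t)$. When $k^2\gamma<1$, near-ties die out and small changes to the labels are invisible. When $k^2\gamma>1$, we show that near-ties are numerous enough to serve as a measuring instrument.

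Our contributions are (a) a lower bound matching the exponent of Equation 1 on random targets below the threshold, (b) BALANCE, an algorithm that learns random targets above the threshold from preferences alone, and (c) a density lemma for near-ties, which lets the algorithm work for every $\gamma\in(1/k^2,1)$.

## 2 Related Work

We discuss work on preference queries, query lower bounds, random automata, and Cantor sets.

**Automata Learning from Preferences.** Shah *et al.* [2023] and Hsiung *et al.* [2025] use preferences that compare the classes of two sequences. Such a query reveals whether two states have equal labels, so the methods of $L^*$ [Angluin, 1987] apply. QUINTIC [Hsiung *et al.*, 2024] compares aggregated values and is the closest work to ours. We use its query model.

**Query Lower Bounds.** Angluin [1990] showed that equivalence queries alone cannot learn finite automata in polynomial time. Braverman *et al.* [2026] study counterexamples that come without their correct labels, which corresponds to weak feedback, for general finite classes. Neither model includes preference queries. The last step of our weak-feedback bound is the standard adversary that eliminates one candidate per query [Angluin, 1988].

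**Random Automata.** We use known results on the recurrent states [Grusho, 1973], diameter [Addario-Berry *et al.*, 2020], and mixing time [Bordenave *et al.*, 2019] of random transition functions. Recognizing a state by a shallow signature goes back to Trakhtenbrot and Barzdin [1973] and Freund *et al.* [1997].

**Differences of Cantor Sets.** Palis conjectured that the difference of two Cantor sets typically contains an interval when their dimensions sum to more than one. Moreira and Yoccoz [2001] proved this for generic nonlinear regular Cantor sets, and Dekking *et al.* [2011] for Larsson's random family. The condition $2\log k/\log(1/\gamma)>1$ is the analogue for automata. Our density lemma borrows the plan of Moreira and Yoccoz: a second-moment estimate in the style of Marstrand [1954], followed by many independent perturbations.

These results do not show that ordinal information determines numerical labels. For that step we build a *standard sequence* in the sense of measurement theory [Krantz *et al.*, 1971]. That theory obtains equally spaced marks from a solvability axiom. Our learner must find them inside an unknown automaton.

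## 3 Problem Formulation

Fix $\Sigma^I=\{0,\dots,k-1\}$ with $k\ge2$, and fix $\gamma\in(0,1)$. A discounted DQA has states $Q$, initial state $q_0$, transition function $\delta$, and labeling $L:Q\to\Sigma^O$. Write $p\cdot s$ for the state reached from $p$ on $s$, write $s_{:j}$ for the prefix of length $j$, and let $\mathbf 1_q$ be the unit vector of $q$. Define

$$\phi_p(s)=\sum_{j=1}^{|s|}\gamma^j\,\mathbf 1_{p\cdot s_{:j}},\qquad \mathcal V(s)=\langle\phi_{q_0}(s),L\rangle .$$

The empty sequence $\varepsilon$ has value $0$.

**Definition 1** (Queries)**.** *A preference query $\mathbf{prefQ}(s_1,s_2)$ returns the sign of $\mathcal V(s_1)-\mathcal V(s_2)$. An equivalence query on $\mathcal A$ confirms that $\mathcal A=\mathcal V$ or returns a sequence $c$ with $\mathcal A(c)\ne\mathcal V(c)$. Strong feedback also discloses $\mathcal V(c)$. Weak feedback discloses nothing further.*

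**Definition 2** (Random Target)**.** *Draw $\delta:[N]\times\Sigma^I\to[N]$ uniformly. Let $Q$ be a strongly connected component with no outgoing transitions, chosen uniformly if there are several. Let $n=|Q|$, and choose $q_0\in Q$ uniformly. Independently, label all $N$ states in one of two ways.*

- *In the* continuous model, *labels are independent and uniform on $[0,1]$.*
- *In the* finite model, *$\Sigma^O=\{o_1,\dots,o_W\}$ consists of independent uniform points of $[0,1]$, where $N^3\le W\le 2^{N^{1/4}}$. Each state chooses a symbol uniformly and independently.*

*The target is the automaton on $Q$. The learner knows $k,\gamma,N$ and $\Sigma^O$.*

Constants depend only on $k$ and $\gamma$. "With high probability" (w.h.p.) refers to $N\to\infty$.

### 3.1 Preliminaries

**Relating the Models.** In the finite model, the states choose distinct indices with probability at least $1-1/N$. Conditioned on this event, the labels are independent and uniform. Hence a property of the target that holds w.h.p. in the continuous model also holds w.h.p. in the finite model.

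**Anti-Concentration.** If $L$ has independent uniform coordinates and $\psi\ne0$, conditioning on all coordinates but one gives

$$\Pr\big[\,|\langle\psi,L\rangle|\le x\,\big]\le 2x/\|\psi\|_\infty .\tag{2}$$

In particular, w.h.p. all labels are at least $N^{-2}$ and are pairwise at least $N^{-3}$ apart.

**Transition Structure.** Appendix A.1 derives the following facts.

**Lemma 1** (Random Transitions)**.** *There is $D=\Theta(\log N)$ such that, for each fixed $g$, w.h.p.:*

*(a) $Q$ is reachable from every state, and $n\ge N/2$;*

*(b) for all $p\in[N]$, $q\in Q$ and $j\ge D$, some sequence of length exactly $j$ leads from $p$ to $q$;*

*(c) every state reaches at least $k^g/2$ states by sequences of length $g$.*

## 4 BALANCE

Throughout this section, $\gamma>1/k^2$ and labels follow the continuous model. BALANCE (Algorithm 1) first finds sequences that return to the initial state. It then uses pairs of them to measure labels up to a relative error $\rho\le N^{-4}$. The measured labels identify the states.

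### Loops and Weights

A *loop* is a sequence $s$ with $q_0\cdot s=q_0$. Let $d=\lceil\log_k\log_2N\rceil+2$. The *signature* of a state $p$ lists the signs of $L(p\cdot w0)-L(p\cdot w1)$ for $|w|\le d$. The queries $\mathbf{prefQ}(sw0,sw1)$ reveal the signature of $q_0\cdot s$. The next lemma therefore lets the learner recognize loops.

**Lemma 2** (Signatures)**.** *W.h.p. no other state has the signature of $q_0$.*

A *weight* of length $t$ is a pair $(u,v)$ of loops, both of length $t$. Its *mass* is $\gamma^{-t}(\mathcal V(u)-\mathcal V(v))$. A weight of bounded mass is a near-tie, so the letters that follow it can affect the comparison.

**Lemma 3** (Dense Masses)**.** *There are constants $\theta\in(0,1)$ and $C_1$ such that, if $C_1\log N\le t=O(N^{1/4})$, then w.h.p. every $x\in[-1,1]$ is within $\theta^t$ of the mass of a weight of length $t$.*

Let $t_0\ge D$ be the least integer with $\gamma^{t_0}\le\rho\gamma/(4N^2)$, and set $\eta=\rho\gamma^{t_0+1}/(8N^2)$. Let $t_1,t_2\ge C_1\log N$ be the least integers with

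$$2\theta^{t_1}\le\eta,\qquad 2\theta^{t_2}\le\eta\gamma^{t_1}.$$

All three lengths are $O(\log(1/\rho))$.

### From Preferences to Measurements

Let $(u,v)$ be a weight of length $t_2$ and mass $\gamma^{t_1}x$. Let $(u',v')$ be a weight of length $t_1$ and mass $y$. For any sequences $s,s'$,

$$\mathbf{prefQ}(uv's,\;vu's')=\operatorname{sign}\big(x-y+\mathcal V(s)-\mathcal V(s')\big).\tag{3}$$

Let $X$ and $Y$ be the sets of all such $x$ and $y$. The learner holds weights representing these numbers but does not know the numbers. Pairs $(u,u)$ represent $0$ in both sets.

The unit of measurement is $R=\mathcal V(0)$, the value of the one-letter sequence $0$. To measure the last label of a nonempty sequence $s$, put

$$z=\mathcal V(s)-\mathcal V(s_{:|s|-1})=\gamma^{|s|}L(q_0\cdot s).$$

Define a directed acyclic graph $H_s$ whose vertices are the weights of length $t_1$ with $0\le y\le R$. It has an arc from $y$ to $y'$ when

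$$y+z\le x\le y'\quad\text{for some }x\in X.\tag{4}$$

Equation 3 decides each of these inequalities. Every arc advances by at least $z$, and Lemma 3 supplies arcs that advance by barely more. The longest path therefore has about $R/z$ arcs.

**Algorithm 1** BALANCE

1. Ask $\mathbf{prefQ}$ on all pairs of sequences of length at most $t_0+t_1+t_2+1$.
2. Use signatures to list the loops of lengths $t_0$, $t_1$ and $t_2$.
3. For each $s$ of length $t_0$ or $t_0+1$, compute the number $J_s$ of arcs on a longest path of $H_s$. Set $\hat T(s)=\gamma^{-|s|}/J_s$.
4. Group sequences whose estimates $\hat T$ are within a factor $1+\rho$. Make each group a state, labeled by one of its estimates.
5. For $|s|=t_0$, let letter $\sigma$ lead from the group of $s$ to the group of $s\sigma$.
6. Return this automaton, starting in the group of a loop of length $t_0$.

## 5 Theoretical Guarantees

We first describe the ambiguity below the threshold, then its cost in queries, and finally the guarantee above the threshold. Appendix A contains complete proofs of all lemmas and theorems.

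**Theorem 1** (Ambiguity)**.** *Let $\gamma<1/k^2$. There is a constant $a\ge3$ with the following property. Fix any transition function on at most $N$ states, and draw the labels $L$ independently and uniformly from $[0,1]$. With probability $1-O(1/N)$, every labeling $L'$ with $\|L'-L\|_\infty\le N^{-a}$ answers every preference query as $L$ does.*

*Proof Sketch.* Up to an error $O(\gamma^j)$, there are only $O(Nk^{2j})$ rescaled comparisons. For a suitable $j=O(\log N)$, none is close to a tie. □

**Theorem 2** (Query Lower Bound)**.** *Let $\gamma<1/k^2$. Allow the learner randomness, unlimited computation, arbitrary hypotheses, and the answers to all preference queries.*

*(a) In the finite model with $W\ge N^{a+1}$, there is a weak-feedback teacher against which a learner making at most $(W/N^{a+1})^n$ equivalence queries identifies $\mathcal V$ with probability $o(1)$.*

*(b) In the continuous model, there is a strong-feedback teacher against which a learner making fewer than $n$ equivalence queries estimates all labels within $N^{-a-3}$ with probability $o(1)$.*

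*Proof Sketch.* Theorem 1 leaves a box of indistinguishable labelings. A weak counterexample removes one point of the box, and a strong one removes one dimension. □

When $W=N^{\omega(1)}$, both Equation 1 and the bound in part (a) equal $W^{(1\pm o(1))n}$.

**Theorem 3** (Learning from Preferences Alone)**.** *Let $\gamma>1/k^2$.*

*(a) In the continuous model, let $2^{-5N^{1/4}}\le\rho\le N^{-4}$. BALANCE uses $\rho^{-O(1)}$ arithmetic operations and non-adaptive preference queries, on sequences of length $O(\log(1/\rho))$. W.h.p. it returns $(Q,q_0,\delta)$ up to renaming, with labels $\hat L$ satisfying $L\le R\hat L\le(1+\rho)L$. One equivalence query with strong feedback then gives all labels within $\rho$.*

*(b) In the finite model, $W^{O(1)}$ arithmetic operations and non-adaptive preference queries recover the target exactly w.h.p., with no equivalence query.*

*Proof Sketch.* Lemma 3 makes the path lengths accurate, which gives the labels up to scale. In a random alphabet, the ratio of two distinct symbols identifies both. □

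**Corollary 1** (Rational Outputs)**.** *Theorems 2(a) and 3(b) remain true when each symbol is rounded down to $N^2$ binary digits.*

## 6 Limitations and Conclusion

For random discounted targets with large random alphabets, the equivalence-query bound of QUINTIC has the optimal exponent under weak feedback below $\gamma=1/k^2$. Above that value, equivalence queries can be removed altogether.

The results are asymptotic. They do not cover $\gamma=1/k^2$, small or evenly spaced output alphabets, or other valuation functions. The lower bounds let the teacher choose its counterexamples, and the exponential bound requires weak feedback. BALANCE is polynomial in $W$, with an exponent that grows as $\gamma$ approaches the threshold, so we do not propose it as a practical method. It remains open whether a number of preference queries polynomial in $n$ and $\log W$ suffices above the threshold.

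## References

[Addario-Berry *et al.*, 2020] L. Addario-Berry, B. Balle, and G. Perarnau. Diameter and stationary distribution of random $r$-out digraphs. *Electron. J. Combin.*, 27(3), 2020.

[Angluin, 1987] D. Angluin. Learning regular sets from queries and counterexamples. *Inf. Comput.*, 75:87–106, 1987.

[Angluin, 1988] D. Angluin. Queries and concept learning. *Machine Learning*, 2:319–342, 1988.

[Angluin, 1990] D. Angluin. Negative results for equivalence queries. *Machine Learning*, 5:121–150, 1990.

[Bordenave *et al.*, 2019] C. Bordenave, P. Caputo, and J. Salez. Cutoff at the "entropic time" for sparse Markov chains. *Probab. Theory Relat. Fields*, 173:261–292, 2019.

[Braverman *et al.*, 2026] M. Braverman, R. Livni, Y. Mansour, S. Moran, and K. Nissim. Learning from equivalence queries, revisited. arXiv:2604.04535, 2026.

[Dekking *et al.*, 2011] M. Dekking, K. Simon, and B. Székely. The algebraic difference of two random Cantor sets: the Larsson family. *Ann. Probab.*, 39:549–586, 2011.

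[Freund *et al.*, 1997] Y. Freund, M. Kearns, D. Ron, R. Rubinfeld, R. Schapire, and L. Sellie. Efficient learning of typical finite automata from random walks. *Inf. Comput.*, 138:23–48, 1997.

[Grusho, 1973] A. A. Grusho. Limit distributions of certain characteristics of random automaton graphs. *Math. Notes*, 14:633–637, 1973.

[Hsiung *et al.*, 2024] E. Hsiung, N. Tsoi, S. Chaudhuri, and J. Biswas. Learning quantitative automata modulo theories. Revised version of arXiv:2411.10601 (2024). Theorem numbers refer to the revised version.

[Hsiung *et al.*, 2025] E. Hsiung, J. Biswas, and S. Chaudhuri. Automata learning from preference and equivalence queries. In *Computer Aided Verification*, pages 104–126, 2025.

[Krantz *et al.*, 1971] D. Krantz, R. D. Luce, P. Suppes, and A. Tversky. *Foundations of Measurement, Volume I*. Academic Press, 1971.

[Marstrand, 1954] J. M. Marstrand. Some fundamental geometrical properties of plane sets of fractional dimensions. *Proc. London Math. Soc.*, 4:257–302, 1954.

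[Moreira and Yoccoz, 2001] C. G. Moreira and J.-C. Yoccoz. Stable intersections of regular Cantor sets with large Hausdorff dimensions. *Ann. of Math.*, 154:45–96, 2001.

[Shah *et al.*, 2023] A. Shah, M. Vazquez-Chanlatte, S. Junges, and S. A. Seshia. Learning formal specifications from membership and preference queries. Preprint, 2023.

[Trakhtenbrot and Barzdin, 1973] B. A. Trakhtenbrot and Ya. M. Barzdin. *Finite Automata: Behavior and Synthesis*. North-Holland, 1973.

## A Proofs

### A.1 Transitions and Signatures

We use three published results about a uniformly random $\delta$.

1. W.h.p. one strongly connected component is reachable from all states. Its size is $(\lambda+o(1))N$, where $\lambda>1/2$ is the positive solution of $1-\lambda=e^{-k\lambda}$ [Grusho, 1973].
2. W.h.p. all finite directed distances are $O(\log N)$ [Addario-Berry *et al.*, 2020, Theorem 1.1].
3. Let $P$ be the transition matrix under uniformly random input, and let $\tau=\lceil2\log_kN\rceil$. W.h.p. $P$ has a unique stationary distribution $\pi$, and $\max_p\|P^\tau(p,\cdot)-\pi\|_{TV}=o(1)$ [Bordenave *et al.*, 2019, Theorem 1].

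The third result concerns sparse, non-degenerate matrices whose rows are independent uniform permutations of given probability vectors. It applies after conditioning on the multiplicities in each row. Every row has at most $k$ nonzero entries, and w.h.p. all but $o(N)$ rows are uniform on $k$ entries.

*Proof of Lemma 1.* Part (a) is the first result.

For (b), let $A_p$ be the support of $P^\tau(p,\cdot)$. W.h.p. $\pi(A_p)>1/2$ for all $p$. By averaging, some state $h$ satisfies $\pi(\{p':h\in A_{p'}\})>1/2$. This set meets every $A_p$, so every state reaches $h$ in exactly $2\tau$ steps. By taking arbitrary steps first, it also reaches $h$ in any larger number of steps. Appending a shortest path from $h$ to $q$ proves (b).

For (c), explore breadth-first from a state to depth $g$. Call a revealed transition *surplus* if its endpoint was already discovered. Among $M$ revealed transitions, two or more are surplus with probability $O(M^4/N^2)$. Here $M$ is constant, so w.h.p. each of the $N$ explorations has at most one surplus transition. Each search tree then has at least $k^g-k^{g-1}\ge k^g/2$ states at depth $g$. □

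*Proof of Lemma 2.* Fix $p\ne q$ and explore from both to depth $d+1$. This reveals $O(\log N)$ transitions. Except with probability $O(N^{-2}\log^4N)$, at most one is surplus. In that case there is a letter $\sigma$ for which the states $p\cdot\sigma w$ and $q\cdot\sigma w$, over all $|w|\le d$, are distinct.

The entries of the two signatures at $\sigma w$, for $|w|=d-1$, are then independent fair signs. They all agree with probability $2^{-k^{d-1}}\le N^{-2}$. Hence the expected number of states that share a signature with another state is $O(\log^4N)$. Since $q_0$ is uniform in $Q$ and w.h.p. $n\ge N/2$, w.h.p. it is not one of them. □

### A.2 Ambiguity

*Proof of Theorem 1.* Note that $\gamma<1/4$, so $\gamma/(1-\gamma)\le1/3$. Two sequences that visit the same states in the same order tie under every labeling. For any other pair, delete the longest common prefix of their state sequences. The difference of values becomes a positive multiple of $\langle\psi,L\rangle$, where

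$$\psi=\phi_p(u)-\phi_p(v).$$

Here either exactly one of $u,v$ is empty, or their first letters lead from $p$ to different states. Call such a triple $(p,u,v)$ *split*.

In a split triple, suppose by symmetry that $u$ is nonempty. The coordinate of $\psi$ at the first state visited by $u$ is at least $\gamma-\gamma^2/(1-\gamma)\ge2\gamma/3$.

Let $j=\lceil 2\log N/\log(1/(k^2\gamma))\rceil$. At most $4Nk^{2j}$ split triples have $|u|,|v|\le j$. By Equation 2, all of them satisfy $|\langle\psi,L\rangle|>\gamma^j$, except with probability

$$12N(k^2\gamma)^j/\gamma=O(1/N).$$

Assume this event and take any split triple. Truncating $u$ and $v$ to at most $j$ letters leaves it split and changes $\langle\psi,L\rangle$ by at most $\gamma^j/3$. Thus $|\langle\psi,L\rangle|>2\gamma^j/3$. Since $\|\psi\|_1\le2/3$, the sign is unchanged for every $L'$ with $\|L'-L\|_\infty\le\gamma^j$. Finally, $\gamma^j\ge N^{-a}$ for a suitable constant $a\ge3$. □

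### A.3 Query Lower Bound

*Proof of Theorem 2.* Let $\beta$ be the power of two in $(N^{-a}/2,N^{-a}]$. Partition $[0,1)$ into half-open cells of length $\beta$, and let $I_q$ be the cell containing $L(q)$. Give the learner $\delta$, $Q$, $q_0$ and the box $\prod_{q\in Q}I_q$. By Theorem 1, w.h.p. the preference relation is constant on the box. It then gives no further information.

*(a)* Given this information and $\Sigma^O$, the labeling of $Q$ is uniform on

$$\mathcal C=\prod_{q\in Q}(\Sigma^O\cap I_q).$$

Using Lemma 1(b), fix a sequence $c$ of length at most $ND$ that enters every state of $Q$, chosen independently of the labels. The following hold w.h.p.

1. The cells $I_q$ are distinct, since $N^2\beta=o(1)$.
2. Every cell contains at least $\beta W/2$ symbols, by a Chernoff bound and $\beta W\ge N/2$. Hence $|\mathcal C|\ge(W/(4N^a))^n$.
3. Distinct members of $\mathcal C$ give distinct values to $c$.

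To verify the third claim, consider two assignments of symbol indices to states. The difference of their values on $c$ is a linear form in $o_1,\dots,o_W$. There are at most $W^{2N}$ such forms, and almost surely no nonzero one vanishes. Suppose two members of $\mathcal C$ differ at $q$. By the first claim, neither uses a symbol from $I_q$ at another state. Their form therefore has a coefficient of absolute value at least $\gamma^{|c|}$, and is nonzero.

The teacher returns $c$ whenever $c$ is a counterexample, and otherwise follows any valid rule. Fix the learner's random choices and any disclosed information with the properties above. Simulate the learner for at most $K=(W/N^{a+1})^n$ equivalence queries, answering each with $c$. This run does not depend on the member of $\mathcal C$.

Each hypothesis in the run has the correct value on $c$ for at most one member. For all remaining members, the true run equals the simulated run, whose output is correct for at most one. The success probability is therefore at most

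$$(K+1)/|\mathcal C|\le2(4/N)^n=o(1).$$

*(b)* The vectors $\phi_{q_0}(s)$ span $\mathbb R^Q$, because $\phi_{q_0}(s\sigma)-\phi_{q_0}(s)$ is a nonzero multiple of $\mathbf 1_{q_0\cdot s\sigma}$. Choose $c_1,\dots,c_{n-1}$ with linearly independent vectors. The teacher answers the $i$th query with $c_i$ whenever this is valid. Given the box and the earlier answers, $\mathcal V(c_i)$ has a continuous distribution, so this answer is almost surely valid.

Given the box and all $n-1$ values, $L$ is uniform on a chord of the box. With probability at least $1-2/N$, every label is at least $\beta N^{-2}$ from the ends of its cell. Hence w.h.p. the chord has sup-norm length at least $2\beta N^{-2}\ge N^{-a-2}$. On such a chord, any estimate is within $N^{-a-3}$ of $L$ with probability at most $2/N$. □

### A.4 Dense Masses

Assume $k^2\gamma>1$. Choose an integer $g_0\ge0$ with $2\gamma^{g_0+1}/(1-\gamma)\le1/2$. For an integer $g$, put

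$$G=g+g_0,\qquad E=\lceil k^g/2\rceil,\qquad B=\lceil(E^2-2GE)/G^2\rceil .$$

Since $k^2\gamma>1$, we can fix $g$ so large that

$$B\gamma^G\ge2.\tag{5}$$

Given starting states $p,q$, the *vector* of a pair $(u,v)$ is $\phi_p(u)-\phi_q(v)$.

**Lemma 4** (Separated Blocks)**.** *Suppose a transition function satisfies Lemma 1(c). From any states $p,q$ there are $B$ pairs of sequences of length $G$ whose vectors are pairwise at least $\gamma^g$ apart in sup norm.*

*Proof.* Choose $E$ sequences of length $g$ that lead from $p$ to distinct states, and append $0^{g_0}$ to each. Do the same from $q$. The *mark* of a chosen sequence is its state after $g$ letters. Its *path* is the set of at most $G$ states that it enters.

Call $(u,v)$ *admissible* if neither mark lies on the other sequence's path. Marks on each side are distinct, so at least $E^2-2GE$ pairs are admissible.

Suppose an admissible pair $(u',v')$ has a vector at distance less than $\gamma^g$ from that of $(u,v)$. At the mark of $u'$, the vector of $(u',v')$ is at least $\gamma^g$. The vector of $(u,v)$ is therefore positive there, so this mark lies on the path of $u$. Likewise, the mark of $v'$ lies on the path of $v$. At most $G^2$ admissible pairs are thus this close to $(u,v)$, and greedy selection yields $B$ separated pairs. □

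Apply Lemma 4 repeatedly, each time from the pair of states just reached. After $\ell$ blocks we have $B^\ell$ pairs. Extend each pair in any way that does not depend on the labels, and call the result an *$\ell$-block family*. For a member $f$ with vector $\psi_f$, let $Z_f=\langle\psi_f,L\rangle$.

**Lemma 5** (Spread)**.** *For independent uniform labels, an $\ell$-block family has the following property with probability $1-O(1/\log N)$. For every subfamily containing at least half its members, the points within $B^{-\ell}$ of the subfamily's values $Z_f$ form a set of measure at least $1/(4\log N)$.*

*Proof.* Suppose $f$ and $f'$ first differ in block $j+1$. That block contributes at least $\gamma^{jG+g}$ in absolute value to some coordinate of $\psi_f-\psi_{f'}$. All later letters change this coordinate by at most

$$2\gamma^{(j+1)G+1}/(1-\gamma)\le\gamma^{jG+g}/2 .$$

Hence $\|\psi_f-\psi_{f'}\|_\infty\ge\gamma^{jG+g}/2$. There are at most $B^{2\ell-j}$ such ordered pairs.

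Let $\kappa$ count the ordered pairs with $|Z_f-Z_{f'}|\le B^{-\ell}$, including $f=f'$. Equations 2 and 5 give

$$\mathbb E\kappa\le B^\ell+\sum_{j\ge0}B^{2\ell-j}\cdot4B^{-\ell}\gamma^{-jG-g}\le(1+8\gamma^{-g})B^\ell .$$

By Markov's inequality, $\kappa\le B^\ell\log N$ with probability $1-O(1/\log N)$.

On this event, partition the line into intervals of length $B^{-\ell}$. By Cauchy–Schwarz, the values of any subfamily of size at least $B^\ell/2$ occupy at least $(B^\ell/2)^2/\kappa\ge B^\ell/(4\log N)$ intervals. Each occupied interval lies in the required neighborhood. □

Lemma 5 gives a large set of values, but the set need not contain a prescribed point. We reserve some states whose labels translate many such sets independently.

*Proof of Lemma 3.* Fix $r\ge1$ with $\gamma^{r+1}/(1-\gamma)\le\gamma/4$, and set

$$m=\lfloor N^{1/3}\rfloor,\qquad \ell=\left\lfloor\frac{t-3D-r-1}{G}\right\rfloor,\qquad t'=r+1+\ell G+2D,\qquad\theta=2^{-1/(2G)}.$$

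Then $t-t'\ge D$. Since $\gamma^{-2D}2^{-\ell}\le N^{O(1)}\theta^{2t}$, we can choose $C_1$ so that $\ell\to\infty$ and

$$\gamma^{-2D}2^{-\ell}\le\theta^t/2.\tag{6}$$

**Reserved states.** From each state $i\in\{1,\dots,m\}$, reveal the paths labeled $0^{r+1}$ and $1^{r+1}$. With probability $1-O(m^2/N)$, the $m(2r+3)$ states on these paths, including their starting states, are distinct. Consider any such outcome. Let $p_i=i\cdot0^{r+1}$ and $p'_i=i\cdot1^{r+1}$. Let $S$ consist of the other $m(2r+1)$ states on the paths.

No transition out of $[N]\setminus S$ has been revealed. Generate these transitions in two stages. First draw a uniform transition function $\delta'$ on $[N]\setminus S$. Then redirect each transition, independently with probability $|S|/N$, to a uniform state of $S$. Each resulting transition is uniform on $[N]$, as required.

**Families avoiding the reserved states.** W.h.p. both $\delta$ and $\delta'$ satisfy Lemma 1. Working only in $\delta'$, choose a state $h$ of its recurrent component. For each $i$, build an $\ell$-block family $\mathcal F_i$ from $(p_i,p'_i)$, extending every sequence by exactly $D$ letters so that it ends at $h$.

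A member *survives* if neither of its sequences uses a redirected transition. A survivor visits the same states under $\delta$ and $\delta'$. Call $i$ *good* if

1. $i\in Q$;
2. at least half of $\mathcal F_i$ survives;
3. $\mathcal F_i$ has the property in Lemma 5.

Before any conditioning, $Q$ is a uniform subset of $[N]$ given its size. So w.h.p. at least $m/3$ indices satisfy the first condition. A member fails to survive with probability at most $2t|S|/N=o(1)$. By Markov's inequality and Lemma 5, each index violates the second or third condition with probability $o(1)$. Another application of Markov's inequality shows that w.h.p. at least $m/4$ indices are good.

Goodness does not depend on the labels in $S$. Condition on everything except those labels.

**Weights.** Choose a sequence $\zeta$ of length $D$ leading from $h$ to $q_0$ under $\delta$. For good $i$, choose $\alpha_i$ of length $t-t'$ leading from $q_0$ to $i$. Each survivor $f=(u,v)\in\mathcal F_i$ gives a weight of length $t$:

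$$\big(\alpha_i\,0^{r+1}\,u\,\zeta,\ \ \alpha_i\,1^{r+1}\,v\,\zeta\big).$$

The contributions of $\alpha_i$ and $\zeta$ cancel. The mass is $\gamma^{-t'}(\Xi_i+b_{i,f})$, where

$$\Xi_i=\sum_{j=1}^r\gamma^j\big(L(i\cdot0^j)-L(i\cdot1^j)\big),\qquad b_{i,f}=\gamma^{r+1}\big(L(p_i)-L(p'_i)+Z_f\big).$$

The numbers $b_{i,f}$ are fixed by the conditioning, and $|b_{i,f}|\le\gamma^{r+1}/(1-\gamma)\le\gamma/4$.

The variables $\Xi_i$ are independent, with a common law that does not depend on $N$. The first summand has a triangular density that is positive on $(-\gamma,\gamma)$, and $0$ is in the support of the remaining sum. Hence $\Xi_i$ has a continuous density that is bounded below by a positive constant on $[-\gamma/2,\gamma/2]$.

**Hitting every point.** Fix $x\in[-1,1]$. For good $i$, let $U_i$ be the set of $\xi$ for which some survivor $f$ satisfies

$$|\xi+b_{i,f}-\gamma^{t'}x|\le\gamma^{r+1}B^{-\ell}.$$

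By goodness, $U_i$ has measure at least $\gamma^{r+1}/(4\log N)$. For large $N$ it lies in $[-\gamma/2,\gamma/2]$. Thus the events $\Xi_i\in U_i$ are independent, and each has probability $\Omega(1/\log N)$.

If one of them occurs, Equations 5 and 6 give a mass whose distance from $x$ is at most

$$\gamma^{r+1-t'}B^{-\ell}=\gamma^{-2D}(B\gamma^G)^{-\ell}\le\theta^t/2 .$$

None occurs with probability at most $\exp(-\Omega(N^{1/3}/\log N))$. A grid in $[-1,1]$ with spacing at most $\theta^t$, including both endpoints, needs only $\exp(O(N^{1/4}))$ points. A union bound over this grid completes the proof. □

### A.5 Correctness of BALANCE

*Proof of Theorem 3.* *(a)* All queried sequences have length $O(\log(1/\rho))$. There are $\rho^{-O(1)}$ of them, and longest paths in acyclic graphs take polynomial time. This gives the stated cost. The algorithm aborts if a step is undefined.

Assume the conclusions of Lemmas 1 and 2, of Lemma 3 at lengths $t_1$ and $t_2$, and the label bounds following Equation 2. Step 2 then lists exactly the loops. By the choice of $t_1$ and $t_2$, every closed subinterval of $[-1,1]$ of length $\eta$ meets both $X$ and $Y$.

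Fix $s$ of length $t_0$ or $t_0+1$. Each arc of $H_s$ increases $y$ by at least $z$, so $J_s\le R/z$. Conversely, suppose a vertex satisfies $y+z+2\eta\le R$. We can choose $x\in X\cap[y+z,y+z+\eta]$ and then $y'\in Y\cap[x,x+\eta]$, which gives an arc. Starting at $y=0$ yields $J_s\ge\lfloor R/(z+2\eta)\rfloor$.

We have $R\ge\gamma N^{-2}$ and $\gamma^{t_0+1}N^{-2}\le z\le\gamma^{t_0}$. Thus $z/R\le\rho/4$ and $2\eta/z\le\rho/4$, so

$$1\ \ge\ \frac{J_sz}{R}\ \ge\ 1-\frac{2\eta}{z}-\frac zR\ \ge\ 1-\frac\rho2 .$$

It follows that

$$L(q_0\cdot s)\le R\,\hat T(s)\le(1+\rho)\,L(q_0\cdot s).\tag{7}$$

The labels of distinct states differ by a factor of at least $1+N^{-3}>(1+\rho)^2$. Hence Step 4 groups two sequences exactly when they reach the same state. Since $t_0\ge D$, sequences of length $t_0$ reach all of $Q$. Steps 5 and 6 therefore recover $\delta$ and $q_0$.

To fix the scale, submit the all-zero automaton. Strong feedback returns some $c$ with its value $\mathcal V(c)>0$. Rescale $\hat L$ so that it gives this value to $c$. By Equation 7, every label is then correct within a factor $1+\rho$, and hence within additive error $\rho$.

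*(b)* Run BALANCE with $\rho=W^{-5}$. Consider the numbers $\ln(o_i/o_j)$ for ordered pairs $i\ne j$. The difference of two of them is a nonzero integer linear form in the independent variables $\ln o_i$, whose densities are at most $1$. It lies in $[-2\rho,2\rho]$ with probability at most $4\rho$. So with probability at least $1-4/W$, these numbers are pairwise more than $2\rho$ apart.

For distinct states $p,q$, Equation 7 determines $\ln(L(p)/L(q))$ within $\rho$. Exactly one ordered pair of symbols matches this estimate, which identifies both labels. □

*Proof of Corollary 1.* For Theorem 2(a), also disclose the unrounded symbols. Rounding keeps each symbol in its cell, so only the third claim in that proof needs checking. Each relevant linear form has a coefficient of size at least $\gamma^{ND}$, and rounding changes its value by $O(2^{-N^2})$. By Equation 2, the probability that any such form vanishes after rounding is

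$$O\big(W^{2N}2^{-N^2}\gamma^{-ND}\big)=o(1).$$

For Theorem 3(b), rounding changes a mass by $O(\gamma^{-t}2^{-N^2})=o(\theta^t)$. Lemma 3 therefore holds with $\sqrt\theta$ in place of $\theta$. The lower bounds on labels, on gaps between labels, and on gaps between log-ratios hold w.h.p. even when doubled, by the same union bounds. Also, w.h.p. every symbol exceeds $W^{-2}$. Rounding thus preserves the original bounds and the order of the labels, and hence all signatures. The proof of Theorem 3(b) then applies unchanged. □
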